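# Re-planning at Every Step in Infinite-Horizon Average-Reward Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether an optimistic learner in an infinite-horizon average-reward linear MDP can refit its value function after every transition. The answer depends on the form of the exploration bonus. With the standard additive bonus, clipped least-squares value iteration suffers linear regret on a deterministic MDP of constant dimension and span, although all its confidence bounds are valid. This holds whether planning is restarted, warm-started, or stabilized by a minimum over any fixed window of past estimates. In particular, it refutes the regret bound claimed for the deviation-controlled algorithm of Hong and Tewari (2025). We then show that a multiplicative bonus makes the least-squares backup contract in the supremum norm and vary slowly with the data. This change gives regret $\widetilde{\mathcal O}(H\sqrt{d^3T})$, where $H$ bounds the span of the optimal bias function. It also yields an algorithm with the same regret that performs one Bellman backup per time step, uses no discount factor or epochs, and runs in time independent of the size of the state space.

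## 1 Introduction

In infinite-horizon average-reward reinforcement learning (RL), the state is never reset, so the learner must decide for itself when to revise its plan. Optimistic algorithms traditionally do so rarely, for example when a visit count or the determinant of a covariance matrix doubles [2, 7, 15]. Between revisions they ignore new data. Practical value-based methods instead refit continually and act greedily on the latest estimate.

For linear MDPs, Hong et al. [7] obtain regret $\widetilde{\mathcal O}(\mathrm{sp}(v^*)\sqrt{d^3T})$ by clipped value iteration with rare revisions. Their clipping step minimizes over the whole state space. Hong and Tewari [8] replace this minimum by a running minimum over visited states, and their algorithm then re-plans at every step. They observe that least squares can enlarge the supremum distance between two value functions, which obstructs their analysis. They therefore add a step meant to keep consecutive plans close. Their observation leaves open whether re-planning actually hurts the learner:

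> *Can optimistic value iteration fail in a linear MDP because it refits after every transition? If so, what makes refitting safe?*

We answer both questions with the following results.

**Linear regret under additive bonuses.** We construct an MDP in which every plan recommends paying for one more step before leaving a bad cycle, so the learner never leaves (Theorem 2). The construction defeats a family of update rules that includes the one in [8].

**Deviation control by a multiplicative bonus.** We shrink the regression estimate toward an optimistic constant, by an amount that grows with its uncertainty. The resulting backup is stable, and re-planning at every step has regret $\widetilde{\mathcal O}(H\sqrt{d^3T})$ (Theorem 6).

**One backup per time step.** Stability lets us remove the planning loop altogether. A single-loop algorithm attains the same regret in time quadratic in $T$ (Theorem 9), compared with cubic in [8].

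**Table 1.** Algorithms for average-reward linear MDPs under the Bellman optimality equation. Here $S$ and $A$ count states and actions, and upper bounds omit logarithms.

| Algorithm | Refits | Regret | Computation |
|---|---|---|---|
| FOPO [15] | on doubling | $H\sqrt{d^3T}$ | no efficient method given |
| OLSVI.FH [15] | per episode | $\sqrt H(dT)^{3/4}$ | $\mathrm{poly}(T,A,d)$ |
| $\gamma$-LSCVI-UCB [7] | on doubling | $H\sqrt{d^3T}$ | $\mathrm{poly}(T,S,A,d)$ |
| $\gamma$-DC-LSCVI-UCB [8] | every step | $\Omega(T)$ **(Theorem 2)** | $T^3Ad^2$ |
| **Algorithm 1, multiplicative bonus** | every step | $H\sqrt{d^3T}$ | $T^3Ad^2$ |
| **Algorithm 2** | every step | $H\sqrt{d^3T}$ | $T^2Ad+TAd^2$ |

### 1.1 Related Work

To our knowledge, Theorems 6 and 9 are the first valid $\widetilde{\mathcal O}(\sqrt T)$ guarantees in this setting for algorithms that refit at every step. They also restore the conclusion of [8] that this rate is attainable in polynomial time independent of $S$. We do not improve the dependence of the regret on $d$ or $H$. Later uses of span clipping include optimal tabular regret bounds [17] and constrained linear MDPs [16], where clipping again minimizes over all states.

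**Frequent updates and instability.** Ortner [11] points out that repeatedly moving to the cycle of highest optimistic gain can incur large switching costs. Boone and Gaujal [3] study shorter episodes in tabular MDPs. Our mechanism is different, since discounted planning already accounts for switching costs. It uses extrapolation to create an effective discount factor above one, as in the divergence example of Tsitsiklis and Van Roy [13]; see also Gordon [6]. In our example the linear model is exact, values are clipped, and an optimistic learner collects its own data.

**Multiplicative optimism.** Sending uncertain transitions to a fictitious good state goes back to R-max [4]. Cassel and Rosenberg [5] and Moulin, Neu and Viano [10] use soft versions in linear MDPs with resets, to keep values bounded without clipping. We take the form of our backup from these works. Our additions are its contraction property and a quadratic term that limits the effect of each new sample. The running threshold is from [8]. Subtracting a running gain estimate, as Algorithm 2 does, goes back to R-learning [12].

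## 2 Preliminaries

**Notations.** We write $\vee$ and $\wedge$ for maximum and minimum, $[x]^+=x\vee0$, $[m:n]=\{m,\dots,n\}$ and $\|x\|_B=\sqrt{x^\top Bx}$. Also, $\mathrm{sp}(f)=\sup f-\inf f$ and $\mathrm{Clip}(x;L,U)=(x\vee L)\wedge U$. If each argument of Clip moves by at most $\Delta$, so does its value.

### 2.1 Average-Reward RL and Discounted Approximation

The MDP has a measurable state space $\mathcal S$, a finite action set, an unknown transition kernel $P$ and a known reward $r\in[0,1]$. Starting from $s_1$, the learner chooses $a_t$ and observes $s_{t+1}\sim P(\cdot\mid s_t,a_t)$.

**Assumption 1 (Bellman optimality equation).** There are $J^*\in\mathbb R$ and bounded functions $v^*,q^*$ with $J^*+q^*=r+Pv^*$ and $v^*=\max_aq^*(\cdot,a)$.

The optimal gain is $J^*\in[0,1]$, and the regret is $R_T=\sum_{t=1}^T(J^*-r(s_t,a_t))$. Throughout, $\gamma=1-1/\sqrt T$ and $M=1/(1-\gamma)=\sqrt T$. Let $V_\gamma^*$ and $Q_\gamma^*$ be the optimal discounted value functions.

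**Lemma 1** ([14, Lemma 2]). *We have $|V^*_\gamma(s)-MJ^*|\le\mathrm{sp}(v^*)$ for all $s$. Hence $\mathrm{sp}(V^*_\gamma)\le2\,\mathrm{sp}(v^*)$.*

This holds on general state spaces, because $MJ^*+v^*-\inf v^*$ and $MJ^*+v^*-\sup v^*$ are a supersolution and a subsolution of the discounted Bellman equation.

### 2.2 Linear MDPs

**Assumption 2 (Linear MDP [9]).** For a known feature map $\varphi$ into $\mathbb R^d$, we have $r=\langle\varphi,\theta\rangle$ and $P(\cdot\mid s,a)=\langle\varphi(s,a),\mu(\cdot)\rangle$. Moreover, $\|\varphi\|_2\le1$, $\|\theta\|_2\le\sqrt d$ and $\|\int f\,d\mu\|_2\le\sqrt d\|f\|_\infty$ for bounded $f$.

For nonnegative measures, the last condition is $\|\mu(\mathcal S)\|_2\le\sqrt d$. Let $\varphi_t=\varphi(s_t,a_t)$, $\Lambda_t=I+\sum_{\tau<t}\varphi_\tau\varphi_\tau^\top$ and $\chi_t=\|\varphi_t\|_{\Lambda_t^{-1}}$. As in [8], we estimate $PV$ by
$$[\widehat P_tV](s,a)=V(s_1)+\varphi(s,a)^\top\Lambda_t^{-1}\sum_{\tau<t}\varphi_\tau\big(V(s_{\tau+1})-V(s_1)\big).$$

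### 2.3 Previous Work

We describe the algorithm of [8] through a template with two components: an optimistic backup $\Psi_t$ and a rule for combining estimates made at different times.

> **Algorithm 1: Re-planned clipped value iteration**
>
> Set $m_1=M$, and $\widetilde Q_u^t\equiv M$ for $t\le0$. For $t=1,\dots,T$:
>
> 1. Set $V^t_{T+1}\equiv M\wedge(m_t+H)$.
> 2. For $u=T,\dots,t$:
>    - Set $\widetilde Q^t_u=\big(r+\gamma\Psi_t(V^t_{u+1};m_t)\big)\wedge M$.
>    - Obtain $Q^t_u$ from the window rule.
>    - Set $\widetilde V^t_u=\max_aQ^t_u(\cdot,a)$ and $V^t_u=\mathrm{Clip}(\widetilde V^t_u;m_t,m_t+H)$.
> 3. Play the first maximizer $a_t$ of $Q^t_t(s_t,\cdot)$ and observe $s_{t+1}$.
> 4. If $t<T$, set $m_{t+1}=m_t\wedge\widetilde V^t_{t+1}(s_{t+1})$.

The *additive bonus* is the choice $\Psi_t(V;m)=\widehat P_tV+\beta\|\varphi\|_{\Lambda_t^{-1}}$. A *window rule* with nonempty lag set $W\subseteq[0:k]$ is any rule satisfying
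$$\min_{w\in W\cup\{0\}}\widetilde Q_u^{t-w}\le Q_u^t\le\min_{w\in W}\widetilde Q_u^{t-w},\tag{1}$$
with equality on the right whenever $t\ge2$ and $m_t=m_{t-1}$. There are three main examples.

- The rule $Q^t_u=\widetilde Q^t_u$ has $W=\{0\}$. It plans from scratch at every step.
- The rule $Q^t_u=\widetilde Q^{t-1}_u$ has $W=\{1\}$. Up to time $T/2$, it acts as warm-started fitted Q-iteration with one backup per step.
- The deviation control of [8] has $W=\{1,2\}$. It sets $Q_u^t=\mathrm{Clip}(\widetilde Q^t_u;L^t_u,U^t_u)$, where
$$U^t_u=\widetilde Q_u^{t-1}\wedge\widetilde Q_u^{t-2},\qquad L^t_u=\max_{w=1,2}\big(\widetilde Q_u^{t-w}-m_{t-w}+m_t\big).$$

To verify (1) in the last case, note that $\widetilde Q^t_u\wedge U^t_u\le Q^t_u\le U^t_u$. If $m_t=m_{t-1}$, then $L^t_u\ge\widetilde Q^{t-1}_u\ge U^t_u$, so $Q^t_u=U^t_u$.

This rule with the additive bonus is $\gamma$-DC-LSCVI-UCB, except that [8] starts from $V^t_{T+1}\equiv M$. The two initializations coincide in our lower bound.

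The analysis in [8] rests on its Lemma 3, which asserts $\|\widetilde V_u^{t+1}-\widetilde V_u^t\|_\infty\le m_{t-1}-m_{t+1}$. The proof uses $\mathrm{Clip}(x;L,U)\ge L$, which fails when $L>U$. We next show that no other proof can recover the claimed regret bound.

## 3 Algorithm Design and Analysis

### 3.1 Linear Regret under the Additive Bonus

The construction has three ingredients.

First, an action that is never played can have a feature vector slightly beyond those of played actions. Regression then multiplies the value of its successor by $\kappa=1+\Theta(1/\beta)$, even after discounting. We tune its reward to cancel its bonus. A cycle of such actions amplifies small differences in value.

Second, the learner walks around a ring on which every step is slightly suboptimal. Its visit counts reveal its position, so small differences between bonuses encode that position.

Third, we feed these differences into the amplifier and attach the amplifier to the exits of the ring. In every plan, leaving from the current state looks expensive and leaving from the next state looks free. The learner steps forward and re-plans, and the pattern moves with it.

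**Theorem 2.** *For every $k\ge0$ there is $\beta_0$ with the following property. Let $H\ge1$ and $\beta_0\le\beta\le T^{1/3}$, and fix a window rule with lag set $W\subseteq[0:k]$. There is a deterministic communicating MDP satisfying Assumptions 1 and 2, with*
$$|\mathcal S|=18k+12,\qquad d=192k+124,\qquad\mathrm{sp}(v^*)=\frac12+\frac1{60k+30},$$
*on which Algorithm 1 with the additive bonus has*
$$R_T\ge\frac{T}{900(2k+1)}.$$

The proof is in Appendix B. Since $d$ and $\mathrm{sp}(v^*)$ depend only on $k$, the theorem covers the parameters $H=2\,\mathrm{sp}(v^*)$ and $\beta=\Theta(Hd\sqrt{\log(dT/\delta)})$ of [8], for fixed $\delta$ and large $T$. The bound claimed for $\gamma$-DC-LSCVI-UCB in [8, Theorem 7] is therefore false. The guarantee of [7] is unaffected.

The instance depends on $T$, $\beta$ and $W$. The proof uses the tie-breaking order only during the first $\mathcal O_k(\beta^2)$ steps. The confidence bounds are valid throughout: transitions are deterministic, so identity (7) below gives $|\widehat P_tV-PV|\le\sqrt d\,\mathrm{sp}(V)\|\varphi\|_{\Lambda_t^{-1}}$ for every $V$.

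### 3.2 Deviation Control by a Multiplicative Bonus

An additive bonus cancels when two backups are subtracted, so it cannot offset the factor $\kappa$. We use a bonus that does not cancel. For the rest of this section, fix $\delta\in(0,1)$ and $H\ge1\vee2\,\mathrm{sp}(v^*)$. Let
$$\iota=\log(2dT/\delta),\qquad\alpha=c_\alpha d\sqrt\iota,\qquad\eta_t=5/\sqrt{t+25},$$
where $c_\alpha$ is a large absolute constant. Define
$$\sigma_t=1\wedge\Big(\eta_t+\alpha\|\varphi\|_{\Lambda_t^{-1}}+\sqrt T\|\varphi\|^2_{\Lambda_t^{-1}}\Big),\qquad\Psi_t(V;m)=(1-\sigma_t)\widehat P_tV+\sigma_t(m+2H).\tag{2}$$
Both are functions of $(s,a)$, and $\sigma_t\ge\eta_t$.

Appendix A defines a class $\mathcal V$ with $\mathcal O(d^2)$ parameters, which contains zero and the value functions we compute. We need concentration for differences of its members, with an error proportional to the size of the difference.

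**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $t\le T$ and all $f=V-V'$ with $V,V'\in\mathcal V$, we have pointwise*
$$|\widehat P_tf-Pf|\le\frac\alpha8\|\varphi\|_{\Lambda_t^{-1}}\Big(\mathrm{sp}(f)\vee\frac HT\Big).$$

Thus regression expands differences only to the extent that it is uncertain, and the factor $1-\sigma_t$ outweighs this expansion. Put $\omega_t=4H(\chi_t^2+\eta_t-\eta_{t+1})$.

**Lemma 4.** *On $\mathcal E$, let $V,V'\in\mathcal V$ take values in $[m,m+H]$ and $[m',m'+H]$, respectively. The following hold pointwise.*

(i) *Accuracy:* $(1-\sigma_t)PV+\sigma_t(m+H)\le\Psi_t(V;m)\le PV+3H\sigma_t$.

(ii) *Contraction: if $\Delta\ge\|V-V'\|_\infty\vee(H/T)$, then*
$$|\Psi_t(V';m')-\Psi_t(V;m)|\le(1-\tfrac34\sigma_t)\Delta+\sigma_t|m-m'|.$$

(iii) *Stability: if $t<T$ and $\Delta\ge\|V-V'\|_\infty\vee(2H/\sqrt T)$, then*
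$$|\Psi_{t+1}(V';m')-\Psi_t(V;m)|\le(1-\tfrac12\sigma_t)\Delta+\sigma_t|m-m'|+\omega_t.$$

The bound $\sum_t\chi_t^2\le2d\log(1+T)$ from Lemma 10, together with Cauchy–Schwarz, gives
$$\sum_{t\le T}\sigma_t(s_t,a_t)=\mathcal O(\sqrt{d^3T}\,\iota),\qquad\sum_{t\le T}\frac{\omega_t}{\eta_t}=\mathcal O(Hd\sqrt T\,\iota).\tag{3}$$

Consecutive plans now stay close without any explicit deviation control.

**Lemma 5.** *Run Algorithm 1 with the backup (2) and $Q_u^t=\widetilde Q_u^t$. On $\mathcal E$, we have $m_t\ge0$, $V^t_u\in\mathcal V$, $V_u^t\ge V^*_\gamma$ and $\widetilde V_u^t\ge V^*_\gamma$ for all $t,u$. Moreover, for $t<u\le T$,*
$$\|\widetilde V_u^{t+1}-\widetilde V_u^t\|_\infty\le\Delta_t:=\frac{2H}{\sqrt T}+2(m_t-m_{t+1})+\frac{2\omega_t}{\eta_t}.$$

### 3.3 Regret Analysis

We work on $\mathcal E$ in the setting of Lemma 5. The greedy choice and Lemma 4(i) give
$$\widetilde V^t_t(s_t)\le r(s_t,a_t)+\gamma[PV^t_{t+1}](s_t,a_t)+3H\sigma_t(s_t,a_t).$$
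Therefore
$$\begin{aligned}R_T\le1&+\underbrace{\sum_{t<T}\big(J^*-(1-\gamma)[PV^t_{t+1}](s_t,a_t)\big)}_{(a)}+\underbrace{\sum_{t<T}\big(V^t_{t+1}(s_{t+1})-\widetilde V^t_t(s_t)\big)}_{(b)}\\&+\underbrace{\sum_{t<T}\big([PV^t_{t+1}](s_t,a_t)-V^t_{t+1}(s_{t+1})\big)}_{(c)}+\underbrace{3H\sum_{t<T}\sigma_t(s_t,a_t)}_{(d)}.\end{aligned}$$

**Bounding (a).** By Lemmas 1 and 5, this is at most $\sqrt T\,\mathrm{sp}(v^*)$.

**Bounding (b).** The threshold update and Lemma 5 give
$$V^t_{t+1}(s_{t+1})\le\widetilde V^t_{t+1}(s_{t+1})+m_t-m_{t+1}\le\widetilde V^{t+1}_{t+1}(s_{t+1})+\Delta_t+m_t-m_{t+1}.$$
Values and thresholds lie in $[0,M]$. Telescoping and (3) give $(b)\le2M+\sum_t\Delta_t=\mathcal O(Hd\sqrt T\iota)$.

**Bounding (c).** The summands are martingale differences bounded by $H$. By Azuma–Hoeffding, $(c)\le H\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$.

**Bounding (d).** This is $\mathcal O(H\sqrt{d^3T}\iota)$ by (3).

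We have proved the following.

**Theorem 6.** *Under Assumptions 1 and 2, Algorithm 1 with the backup (2) and $Q_u^t=\widetilde Q_u^t$ satisfies, with probability at least $1-\delta$,*
$$R_T=\mathcal O\big(H\sqrt{d^3T}\log(2dT/\delta)\big).$$

### 3.4 One Backup per Time Step

Since (2) contracts on its own, discounting is unnecessary. The next algorithm keeps one function $V_t$ with values in $[0,H]$ and an upper estimate $\rho_t$ of the gain. When the current state falls below zero, it lifts all values and lowers $\rho_t$.

> **Algorithm 2: Single-loop clipped value iteration**
>
> Set $V_1\equiv H$ and $\rho_1=1$. For $t=1,\dots,T$:
>
> 1. Set $Q_t=r-\rho_t+\Psi_t(V_t;0)$ using (2), and $\widetilde V_t=\max_aQ_t(\cdot,a)$.
> 2. Play a maximizer $a_t$ of $Q_t(s_t,\cdot)$ and observe $s_{t+1}$.
> 3. Set $\nu_t=[-\widetilde V_t(s_t)]^+$.
> 4. Set $V_{t+1}=\mathrm{Clip}(\widetilde V_t+\nu_t;0,H)$ and $\rho_{t+1}=\rho_t-\eta_t\nu_t$.

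**Lemma 7 (Optimism).** *On $\mathcal E$, we have $V_t\in\mathcal V$ and $\rho_t\ge J^*$ for all $t\le T+1$.*

**Lemma 8.** *On $\mathcal E$,*
$$\sum_{t\le T}\|V_{t+1}-V_t\|_\infty\le\mathcal O(Hd\sqrt T\iota)+12\sum_{t\le T}\frac{\nu_t}{\eta_t}.$$

We do not bound the last sum by $\widetilde{\mathcal O}(\sqrt T)$. It cancels against the optimism of $\rho_t$ instead. Summation by parts and Lemma 7 give
$$25\sum_{t\le T}\frac{\nu_t}{\eta_t}=\sum_{t\le T}(t+25)(\rho_t-\rho_{t+1})\le25+\sum_{t\le T}(\rho_t-J^*).\tag{4}$$
Since $\widetilde V_t(s_t)+\nu_t\ge0$, we have $V_{t+1}(s_t)\le\widetilde V_t(s_t)+\nu_t$. By Lemma 4(i),
$$\rho_t-r(s_t,a_t)\le[PV_t](s_t,a_t)-V_{t+1}(s_t)+\nu_t+3H\sigma_t(s_t,a_t).\tag{5}$$
Sum over $t$, and replace $[PV_t](s_t,a_t)$ by $V_t(s_{t+1})$ as in term (c). Then use
$$V_t(s_{t+1})-V_{t+1}(s_t)\le V_{t+1}(s_{t+1})-V_t(s_t)+2\|V_{t+1}-V_t\|_\infty.$$
Telescoping, Lemma 8, (3) and $\nu_t\le\nu_t/\eta_t$ yield
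$$\sum_{t\le T}(\rho_t-r(s_t,a_t))\le\mathcal O(H\sqrt{d^3T}\iota)+25\sum_{t\le T}\frac{\nu_t}{\eta_t}.\tag{6}$$
Inserting (4) and subtracting $\sum_t(\rho_t-J^*)$ from both sides proves our last result.

**Theorem 9.** *Under Assumptions 1 and 2, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$R_T=\mathcal O\big(H\sqrt{d^3T}\log(2dT/\delta)\big).$$

### 3.5 Computational Complexity

Both algorithms evaluate value functions only at visited states. By the Sherman–Morrison formula, updating $\Lambda_t^{-1}$ and the widths $\|\varphi(s_\tau,a)\|_{\Lambda_t^{-1}}$ costs $\mathcal O(tAd+Ad^2)$ at step $t$. One backup then costs $\mathcal O(tAd+d^2)$. Algorithm 2 therefore uses $\mathcal O(T^2Ad+TAd^2)$ arithmetic operations. Algorithm 1 performs up to $T$ backups per step.

## 4 Conclusion

Refitting after every transition can cause linear regret for optimistic value iteration in linear MDPs, even with valid confidence bounds. A multiplicative bonus removes the instability, and one backup per step then suffices. Our upper bounds do not cover every window rule, and we leave that extension open. It would also be interesting to know whether additive bonuses fail on a single MDP for all large $T$.

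## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] P. Auer, T. Jaksch, R. Ortner. Near-optimal regret bounds for reinforcement learning. NeurIPS, 2008.

[3] V. Boone, B. Gaujal. Logarithmic regret of exploration in average reward Markov decision processes. arXiv:2502.06480, 2025.

[4] R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

[5] A. Cassel, A. Rosenberg. Warm-up free policy optimization: improved regret in linear Markov decision processes. arXiv:2407.03065, 2024.

[6] G. Gordon. Stable function approximation in dynamic programming. ICML, 1995.

[7] K. Hong, W. Chae, Y. Zhang, D. Lee, A. Tewari. Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. AISTATS, 2025.

[8] K. Hong, A. Tewari. A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997, 2025. Statement numbers refer to the arXiv version.

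[9] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[10] A. Moulin, G. Neu, L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. COLT, 2025.

[11] R. Ortner. Online regret bounds for Markov decision processes with deterministic transitions. Theoretical Computer Science, 2010.

[12] A. Schwartz. A reinforcement learning method for maximizing undiscounted rewards. ICML, 1993.

[13] J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. Machine Learning, 1996.

[14] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. ICML, 2020.

[15] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS, 2021.

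[16] K. Yu, B. Baek, D. Lee. Learning weakly communicating average-reward CMDPs: strong duality and improved regret. arXiv:2605.11586, 2026.

[17] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

## A Concentration and Stability of the Backup

**Lemma 10** ([1, Theorem 1 and Lemma 11]). *We have $\sum_{t\le T}\chi_t^2\le2d\log(1+T)$. Suppose each $\varepsilon_\tau$ is determined by the history through $s_{\tau+1}$, and is zero-mean and $R$-subgaussian given the history through $a_\tau$. Then with probability at least $1-\delta'$, for all $t$,*
$$\Big\|\sum_{\tau<t}\varphi_\tau\varepsilon_\tau\Big\|^2_{\Lambda_t^{-1}}\le2R^2\log\big(\det(\Lambda_t)^{1/2}/\delta'\big).$$

### A.1 The Function Class

Let $\mathcal V$ consist of the functions
$$s\mapsto\mathrm{Clip}\Big(\max_a\big\{r(s,a)+b_1+(1-\sigma(s,a))(b_2+\langle\varphi(s,a),\mathbf w\rangle)\big\};\,b_3,b_4\Big),$$
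where $\sigma=1\wedge(\eta+\alpha\|B\varphi\|_2+\sqrt T\|B\varphi\|_2^2)$ and
$$|b_i|\le4HT,\qquad\|\mathbf w\|_2\le HT,\qquad\eta\in[0,1],\qquad\|B\|_F\le\sqrt d.$$

The class contains the constants in $[0,4HT]$. If $\mathrm{sp}(V)\le H$, the regression vector in $\widehat P_tV$ has norm at most $HT$. Taking $B=\Lambda_t^{-1/2}$ therefore shows two things.

- In Lemma 5, $V^t_u\in\mathcal V$ whenever $m_t\in[0,M]$. Here $b_3=m_t$ and $b_4=M\wedge(m_t+H)$.
- In Algorithm 2, $V_{t+1}\in\mathcal V$ whenever $\rho_t,\nu_t\in[0,1]$.

The map from the $d^2+d+5$ parameters $(b_i/H,\mathbf w/H,\eta,B)$ to the function is $\mathcal O(HT(\alpha+\sqrt{dT}))$-Lipschitz in the supremum norm. Gridding the parameters gives an $(H/T^2)$-net of $\mathcal V$ with log-cardinality $\mathcal O(d^2\log(2\alpha dT))$.

### A.2 Proof of Lemma 3

For bounded $f$, put $\varepsilon_\tau(f)=f(s_{\tau+1})-[Pf](s_\tau,a_\tau)$ and $\mathbf w_f=\int(f-f(s_1))\,d\mu$. Since $Pf=f(s_1)+\varphi^\top\mathbf w_f$,
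$$\widehat P_tf-Pf=\varphi^\top\Lambda_t^{-1}\Big(\sum_{\tau<t}\varphi_\tau\varepsilon_\tau(f)-\mathbf w_f\Big).\tag{7}$$
Thus $|\widehat P_tf-Pf|\le\|\varphi\|_{\Lambda_t^{-1}}E_t(f)$ for the seminorm
$$E_t(f)=\Big\|\sum_{\tau<t}\varphi_\tau\varepsilon_\tau(f)\Big\|_{\Lambda_t^{-1}}+\|\mathbf w_f\|_2.$$
The first term is at most $(\sum_\tau\varepsilon_\tau(f)^2)^{1/2}$. Hence $E_t(f)\le(\sqrt T+\sqrt d)\,\mathrm{sp}(f)$ always.

For fixed $f$, the noise is $\mathrm{sp}(f)/2$-subgaussian. Apply Lemma 10 with a union bound over differences $f_0$ of two net elements. With probability at least $1-\delta/2$, for all such $f_0$ and all $t\le T$,
$$E_t(f_0)\le Cd\sqrt{\log(2\alpha dT/\delta)}\;\mathrm{sp}(f_0),$$
where $C$ is absolute.

Every $f=V-V'$ can be written as $f_0+f_1$ with $\mathrm{sp}(f_1)\le4H/T^2$. Applying the deterministic bound to $f_1$ gives
$$E_t(f)\le C'd\sqrt{\log(2\alpha dT/\delta)}\,\big(\mathrm{sp}(f)\vee(H/T)\big).$$
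Finally, $\log(2\alpha dT/\delta)\le\log c_\alpha+3\iota$. So the prefactor is at most $\alpha/8$ for a large absolute $c_\alpha$. ∎

### A.3 Proof of Lemma 4

Fix $(s,a)$ and write $y=\|\varphi(s,a)\|_{\Lambda_t^{-1}}$. Considering the cases $\sigma_t=1$ and $\sigma_t<1$ gives
$$(1-\sigma_t)\alpha y\le\sigma_t,\qquad(1-\sigma_t)\sqrt Ty^2\le\sigma_t.\tag{8}$$

(i) Lemma 3 with $f=V$ and (8) give $(1-\sigma_t)|\widehat P_tV-PV|\le\sigma_tH/8$. Both bounds follow, using $PV\ge m$ for the upper one.

(ii) For $f=V'-V$ we have $|Pf|\le\Delta$ and $\mathrm{sp}(f)\le2\Delta$. Hence
$$(1-\sigma_t)|\widehat P_tf|\le(1-\sigma_t)\Delta+\sigma_t\Delta/4.$$
The remaining term in the difference is $\sigma_t(m'-m)$.

(iii) Write
$$\Psi_{t+1}(V';m')-\Psi_t(V';m')=(1-\sigma_t)(\widehat P_{t+1}V'-\widehat P_tV')-(\sigma_t-\sigma_{t+1})(m'+2H-\widehat P_{t+1}V').$$
The recursive least-squares identity is
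$$\widehat P_{t+1}V'-\widehat P_tV'=\varphi^\top\Lambda_{t+1}^{-1}\varphi_t\,\big(V'(s_{t+1})-[\widehat P_tV'](s_t,a_t)\big).$$
By Lemma 3, its absolute value is at most $y\chi_t(H+\alpha\chi_tH/8)$. Using $y\chi_t\le(y^2+\chi_t^2)/2$ and (8), the first term is at most $\sigma_tH/(2\sqrt T)+\frac58H\chi_t^2$ in absolute value.

Next, $\Lambda_t\preceq\Lambda_{t+1}\preceq(1+\chi_t^2)\Lambda_t$. So the width and its square decrease by a factor of at most $1+\chi_t^2$, and
$$0\le\sigma_t-\sigma_{t+1}\le\chi_t^2+\eta_t-\eta_{t+1}.$$
The second term vanishes unless $\sigma_{t+1}<1$. In that case Lemma 3 gives $|\widehat P_{t+1}V'-PV'|\le H/8$, so $|m'+2H-\widehat P_{t+1}V'|\le3H$.

Together, the two terms are at most $\sigma_t\Delta/4+\omega_t$. Adding (ii) completes the proof. ∎

## B Negative Result for Additive Bonuses

We prove Theorem 2. Throughout, $\beta$ is large in terms of $k$. Note that $T\ge\beta^3$ and $1-\gamma\le\beta^{-3/2}$. Set
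$$w_0=\min W,\quad K=2k+1,\quad L=3K,\quad c_0=\frac1{10L},\quad h_*=\frac{c_0}5,\quad c_1=\frac{h_*}2,$$
$$\epsilon=\frac{h_*}{\gamma\beta},\qquad b(n)=\frac{\gamma\beta}{\sqrt{n+4}}.$$
Let $N'$ be the least $n\ge0$ with $b(n)<1/2$, and let $N=N'+\lfloor w_0/2\rfloor$. Then $4\gamma^2\beta^2<N+4\le5\gamma^2\beta^2$. The *cost* of an action is one minus its reward.

### B.1 The MDP

**States.** There are a hub $o=s_1$, a goal $g$ and a pit $p$. For each $i\in\mathbb Z_L$ there are a ring state $x_i$, an amplifier state $y_i$ and a clock state $z_i$. Let $\mathcal Y=\{g\}\cup\{y_i,z_i:i\in\mathbb Z_L\}$.

**Coordinates.** Each of the following $8L+7$ coordinates $j$ has a target state $\mathrm{tg}(j)$ and a cost $c(j)$. We let $\mu_j$ be twice the point mass at $\mathrm{tg}(j)$, and set $\theta_j=2(1-c(j))$.

| Coordinate | Target | Cost |
|---|---|---|
| $\mathsf{in}^0_s,\mathsf{in}^1_s,\mathsf{in}^2_s$ for $s\in\mathcal Y$ | $s$ | $1/2$ |
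| $\mathsf{walk}_i,\mathsf{walk}^0_i$ for $i\in\mathbb Z_L$ | $x_i$ | $c_1$ |
| $\mathsf{ret}$ | $o$ | $c_0$ |
| $\mathsf{pit}$ | $p$ | $0$ |
| $\mathsf{exit}$ | $x_{L-1}$ | $0$ |
| $\mathsf{free}$ | $g$ | $0$ |

Add null coordinates, with $\mu_j=0$ and $\theta_j=0$, until $d=4(8L+7)$. Then $\mu$ is nonnegative, $\|\mu(\mathcal S)\|_2=\sqrt d$ and $\|\theta\|_2\le\sqrt d$.

**Features.** We write features as $\psi/2$. The *basic* action $j$ has $\psi=e[j]$, the $j$th unit vector. It moves to $\mathrm{tg}(j)$ at cost $c(j)$. Put
$$\bar e_s=\tfrac12\big(e[\mathsf{in}^1_s]+e[\mathsf{in}^2_s]\big),\qquad\partial_s=\bar e_s-e[\mathsf{in}^0_s].$$
Let $\xi_i=1$ for $0\le i<2K$, and $\xi_i=1+T^{-2}$ for $2K\le i<L$. The two other kinds of action are
$$\begin{aligned}\mathsf{clk}_i:&\quad\psi=\bar e_g+\epsilon\big(e[\mathsf{walk}_i]-e[\mathsf{walk}^0_i]\big)+\zeta e[\mathrm{null}],\\\mathsf{amp}_i:&\quad\psi=\bar e_{y_i}+\epsilon\big(\partial_{y_i}+\xi_i\partial_{z_i}-\partial_{z_{i+K}}\big)+\zeta_ie[\mathrm{null}].\end{aligned}$$
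Only the first term affects the true transition and reward. These actions cost $1/2$ and move to $g$ and $y_i$, respectively.

We choose $\zeta,\zeta_i\ge0$ so that
$$\mathrm{bon}(\psi;n):=\gamma\beta\Big(\sum_j\frac{\psi_j^2}{n(j)+4}\Big)^{1/2}$$
equals $1/2$ when $n(\mathsf{in}^1_s)=n(\mathsf{in}^2_s)=N$ for all $s$ and all other counts vanish. This is possible because, without the null term, the triangle inequality bounds it by $1/\sqrt8+3h_*/2<1/2$. The chosen coefficients are at most $1/(\gamma\beta)$, so all features have norm at most one.

**Actions.** The table lists actions in tie-breaking order. Short lists are padded by repeating their last action.

| State | Actions |
|---|---|
| $o$ | all $\mathsf{in}^1_s,\mathsf{in}^2_s$ in any order, then $\mathsf{pit},\mathsf{exit},\mathsf{free}$ |
| $g$ | $\mathsf{ret},\mathsf{free}$ |
| $p$ | $\mathsf{ret}$ |
| $z_i$ | $\mathsf{ret},\mathsf{clk}_i$ |
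| $y_i$ | $\mathsf{ret}$, then $\mathsf{amp}_{i-w}$ for $w\in W$ |
| $x_i$ | $\mathsf{walk}_{i+1},\mathsf{amp}_{i-2w_0},\mathsf{amp}_{i-2w_0-2k}$ |

The MDP is deterministic and communicating. Assumption 1 holds with $J^*=1$ and
$$v^*(o)=v^*(g)=0,\qquad v^*(p)=v^*(y_i)=v^*(z_i)=-c_0,\qquad v^*(x_i)=-\tfrac12-c_0.$$
Its size, dimension and span are as stated in the theorem.

### B.2 The Algorithm in Terms of Deficits

Define the nonnegative *deficits*
$$\widetilde D_u^t=M-\widetilde Q^t_u,\qquad D^t_u=M-Q^t_u,\qquad F^t_u=M-V^t_u,\qquad h_t=M-m_t.$$
The learner plays the first minimizer of $D^t_t(s_t,\cdot)$. Let $n_t(j)$ count the plays of basic action $j$ before time $t$. For $t\le0$, deficits and counts are zero. Rule (1) becomes
$$\max_{w\in W}\widetilde D_u^{t-w}\le D_u^t\le\max_{w\in W\cup\{0\}}\widetilde D_u^{t-w},\tag{9}$$
with equality on the left if $t\ge2$ and $h_t=h_{t-1}$.

Call $t$ *regular* if $h_t\le c_0$ and every earlier action was basic and different from $\mathsf{free}$. As we trace the trajectory, we will see that every $t\le T/2$ is regular. At a regular time $m_t+H\ge M$, so
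$$F^t_{T+1}=0,\qquad F^t_u(s)=h_t\wedge\min_aD^t_u(s,a),\qquad h_{t+1}=h_t\vee\min_aD^t_{t+1}(s_{t+1},a).$$
Also, $\Lambda_t$ is diagonal with entries $1+n_t(j)/4$.

The unplayed action $\mathsf{free}$ has $\widetilde D^t_u=[\gamma F^t_{u+1}(o)-b(0)]^+$. By downward induction on $u$, its deficit is zero and $F^t_u(o)=F^t_u(g)=0$. Consequently, an action $a$ with feature $\psi/2$ has
$$\widetilde D^t_u(a)=\Big[c(a)-\mathrm{bon}(\psi;n_t)+\gamma\sum_{j:\,n_t(j)>0}\psi_j\frac{n_t(j)}{n_t(j)+4}F^t_{u+1}(\mathrm{tg}(j))\Big]^+.\tag{10}$$
In particular, $\widetilde D^t(\mathsf{ret})=[c_0-b(n_t(\mathsf{ret}))]^+$ is independent of $u$, nondecreasing in $t$, and at most $c_0$.

### B.3 The Initial Phase

**Lemma 11.** *The learner first plays each $\mathsf{in}^1_s$ and $\mathsf{in}^2_s$ exactly $N$ times, each followed by $\mathsf{ret}$, with $h_t=0$ throughout. It then alternates $\mathsf{pit}$ and $\mathsf{ret}$, and plays $\mathsf{exit}$ at a regular time $t_0=\mathcal O_k(\beta^2)$. At every regular $t\ge t_0$, both $h_t$ and $\widetilde D^t(\mathsf{ret})$ exceed $h_*$.*

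*Proof.* While $h_t=0$, we have $F^t\equiv0$. An $\mathsf{in}$ action then has positive deficit $D^t$ exactly when its count at time $t-w_0$ is at least $N'$. It is played every second step, so it is played $\lfloor w_0/2\rfloor$ more times after its $N'$th play. This gives $N$ plays.

During this stage $n_t(\mathsf{ret})\le2(2L+1)N\le5LN$. Thus $b(n_t(\mathsf{ret}))\ge1/(5\sqrt L)\ge c_0$. So $\mathsf{ret}$ has zero deficit and is chosen at every state of $\mathcal Y$, and $h_t$ stays zero.

By (9) and (10), an exhausted $\mathsf{in}$ action keeps a positive deficit. It is never played again, because $\mathsf{free}$ has zero deficit.

The learner next alternates $\mathsf{pit}$ and $\mathsf{ret}$ until $\mathsf{pit}$ has positive deficit. It then plays $\mathsf{exit}$, whose deficit is zero. Only visits to $p$ raise $h_t$, and they keep $h_t\le c_0$.

Let $N_1$ be the least $n$ with $b(n)\le c_0/4$. Suppose $N_1$ such rounds are complete at time $t'$ and the alternation continues. Then, successively:

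- From time $t'+k$, the deficit $D^t$ of $\mathsf{ret}$ is at least $3c_0/4$.
- From time $t'+k+2$, we have $h_t\ge3c_0/4$. Hence $F_u^t(p)\ge3c_0/4$ for $u\le T$, and $\widetilde D^t_u(\mathsf{pit})\ge3c_0/8-c_0/4>0$ for $u<T$.
- From time $t'+2k+2$, we have $D^t_t(o,\mathsf{pit})>0$.

So there are at most $N_1+k+1$ rounds. It follows that $t_0=\mathcal O_k(\beta^2)$, and that $b(n_t(\mathsf{pit}))\ge c_0/5=h_*$ throughout.

Since $\mathsf{pit}$ is rejected at $t_0$, (9) and (10) give a time $\tau\le t_0$ with $F^\tau_{t_0+1}(p)>h_*$. This quantity is at most both $h_\tau$ and $\widetilde D^\tau(\mathsf{ret})$, which are nondecreasing in time. ∎

Define
$$G(n)=\frac12-\frac12\sqrt{1-\frac{h_*^2n}{n+4}},\qquad\kappa=\frac{\gamma(1+\epsilon)N}{N+4},\qquad\epsilon'=\frac{\gamma\epsilon N}{N+4},$$
and the *signal*
$$S^t_u(i)=\xi_iF^t_u(z_i)-F^t_u(z_{i+K}).$$
With $n=n_t(\mathsf{walk}_i)$, formula (10) and the choice of $\zeta,\zeta_i$ give
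$$\widetilde D^t_u(\mathsf{clk}_i)=G(n)+\frac{\gamma\epsilon n}{n+4}F^t_{u+1}(x_i)\le h_*,\tag{11}$$
$$\widetilde D^t_u(\mathsf{amp}_i)=\big[\kappa F^t_{u+1}(y_i)+\epsilon'S^t_{u+1}(i)\big]^+.\tag{12}$$
These identities also hold before the $\mathsf{in}$ counts reach $N$. At those times $F^t\equiv0$ and the bonuses are at least $1/2$, so both sides vanish.

We have $\kappa\ge1+\epsilon/2$, because $\epsilon\ge h_*/\beta$ while $1-\gamma$ and $4/(N+4)$ are $\mathcal O(\beta^{-3/2})$.

The function $G$ is convex and increasing in $n/(n+4)$, and vanishes at zero. Hence $G(n+1)/G(n)\ge1+4/(n(n+5))$ for $n\ge1$, and
$$G(n+1)\ge(1+T^{-2})G(n)\quad(0\le n\le T),\qquad G(1)\ge h_*^2/20.\tag{13}$$

### B.4 The Learner Stays on the Ring

Put $t_1=t_0+2$, and define the *phase*
$$\mathrm{ph}(t,i)=(t-t_1-i)\bmod L\in[0:L-1].$$
While the learner keeps walking, $s_t=x_{t-t_1}$, and $n_t(\mathsf{walk}_i)$ counts the integers in $[0:t-t_1]$ congruent to $i$. For $t\ge t_1$ this gives
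$$n_t(\mathsf{walk}_i)-n_t(\mathsf{walk}_{i+K})=\begin{cases}\mathbf 1\{\mathrm{ph}(t,i)<K\},&0\le i<2K,\\-\mathbf 1\{\mathrm{ph}(t,i)\ge K\},&2K\le i<L.\end{cases}\tag{14}$$

In the next two lemmas, assume that the learner has walked at all times strictly between $t_0$ and some $t'\le T/2$. All statements concern $t\le t'$. The first lemma shows that the exits ahead of the learner look free.

**Lemma 12.** *We have $h_t=h_{t_0}$ for $t\ge t_0$. Moreover, for all $u$ and $i$:*

(Z1) *If $t<t_1$ or $\mathrm{ph}(t,i)>k$, then $\min_aD^t_u(x_i,a)=0$, and hence $F^t_u(x_i)=0$.*

(Z2) *If $t-w_0<t_1$ or $\mathrm{ph}(t-w_0,i)\ge K$, then $\widetilde D^t_u(\mathsf{amp}_i)=F^t_u(y_i)=0$.*

*Proof.* We induct upward on $t$ and, for fixed $t$, downward on $u$, starting from $F^t_{T+1}=0$.

For $t<t_1$, all walk counts vanish, so (11) and (9) give $F^t_u(z_i)=0$. By (12) and the induction on $u$, all $\mathsf{amp}$ deficits vanish. This proves both claims for these times, and shows $h_{t_1}=h_{t_0}$.

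For $t>t_1$, the state $s_t$ has phase $L-1$ at time $t-1$. So (Z1) at time $t-1$ gives $h_t=h_{t-1}$. Thus, for all $t\ge t_1$, the time $t$ is regular and equality holds on the left of (9).

*The signal.* If $t-w_0<t_1$, then $F^t_u(z_i)=0$ for all $i$, and the signals vanish. Otherwise, let
$$\phi=\mathrm{ph}(t-w_0,i),\qquad n=n_{t-w_0}(\mathsf{walk}_i),\qquad n'=n_{t-w_0}(\mathsf{walk}_{i+K}).$$
By Lemma 11 and (11), for $u\le T$,
$$F^t_u(z_i)=\max_{w\in W}\widetilde D^{t-w}_u(\mathsf{clk}_i)\ge G(n).$$
Equality holds if $\phi\ge K$. Indeed, $\mathrm{ph}(t-w,i)\ge K-k>k$ for every $w\in W$ in that case, so (Z1) at index $u+1$ removes the second term of (11).

If instead $\phi<K$, the index $i+K$ has phase $\phi+2K$, so equality holds for $z_{i+K}$. With (13) and (14), we obtain
$$\begin{aligned}\phi\ge K&\implies S^t_u(i)\le\xi_iG(n)-G(n')\le0,\\\phi<K&\implies S^t_u(i)\ge\xi_iG(n)-G(n').\end{aligned}\tag{15}$$

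*Proof of (Z2).* Under its hypothesis, $F^t_{u+1}(y_i)=0$ and $S^t_{u+1}(i)\le0$. So (12) vanishes.

It remains to find an action of zero deficit at $y_i$. If $t-w_0<t_1$, every $\mathsf{amp}$ action qualifies. Otherwise,
$$D^t_u(y_i,\mathsf{amp}_{i-w})=\max_{w'\in W}\widetilde D^{t-w'}_u(\mathsf{amp}_{i-w}).$$
For the term $w'$, the phase appearing in (Z2) is $\phi+w-w'$ modulo $L$. Choose $w=\max W$ if $\phi<2K$, and $w=w_0$ otherwise. All these phases then lie in $[K:L-1]$, so all terms vanish.

*Proof of (Z1).* Now let $\phi=\mathrm{ph}(t,i)>k$. For $j\in\{0,2k\}$, the phase appearing in (Z2) for $\widetilde D^{t-w}_u(\mathsf{amp}_{i-2w_0-j})$ is $\phi+j-(w-w_0)$ modulo $L$. Choose $j=0$ if $\phi>3k$, and $j=2k$ otherwise. These phases then lie in $[K:L-1]$ for all $w\in W$. The corresponding action at $x_i$ has zero deficit. ∎

The second lemma shows that the exits at the learner's own state look expensive.

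**Lemma 13.** *If $t>t_1+\beta^2$, both $\mathsf{amp}$ actions at $s_t$ have deficit $D^t_t\ge h_*$.*

*Proof.* Fix $j\in\{0,2k\}$. For $\ell\ge0$, let $\tau=t_1+w_0+j+\ell$. When $\tau\le t'$, define
$$Y(\ell,u)=\widetilde D^\tau_u(\mathsf{amp}_\ell),\qquad\tau\le u\le T-1.$$
Here $\mathrm{ph}(\tau-w_0,\ell)=j<K$ and $n_{\tau-w_0}(\mathsf{walk}_\ell)\ge1$.

By (13)–(15), the signal in (12) is at least $G(1)/(2T^2)$. For $\ell\le k$ the two counts are $1$ and $0$, so the signal is at least $G(1)$. Put $\lambda_1=\epsilon'G(1)$ and $\lambda_2=\lambda_1/(2T^2)$. Then $Y(\ell,u)\ge\lambda_2$ always, and $Y(\ell,u)\ge\lambda_1$ for $\ell\le k$.

Now let $\ell>k$ and $u\le T-2$. By (9), the action $\mathsf{amp}_{\ell-w}$ at $y_\ell$ has deficit $D^\tau_{u+1}\ge Y(\ell-w,u+1)$. Lemma 11 and (12) give
$$Y(\ell,u)\ge\kappa\min\Big\{h_*,\ \min_{w\in W}Y(\ell-w,u+1)\Big\}.$$
Downward induction on $u$, with base cases $u=T-1$ and $\ell\le k$, yields
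$$Y(\ell,u)\ge\min\big\{h_*,\ \lambda_1\kappa^{\ell/(k+1)-1},\ \lambda_2\kappa^{T-1-u}\big\}.\tag{16}$$

The action at $s_t$ corresponding to $j$ is $\mathsf{amp}_\ell$ with $\ell=t-t_1-2w_0-j\ge\beta^2-4k$. Its deficit is at least $\widetilde D_t^{t-w_0}(\mathsf{amp}_\ell)=Y(\ell,t)$.

Both $\lambda_1$ and $\log\kappa$ are $\Omega_k(1/\beta)$. Since $t\le T/2$ and $\beta\le T^{1/3}$, the last two terms of (16) are at least
$$\Omega_k(\beta^{-1})\,e^{\Omega_k(\beta)}\qquad\text{and}\qquad\Omega_k(T^{-3})\,e^{\Omega_k(T^{2/3})}.$$
Both exceed $h_*$ for large $\beta$. ∎

### B.5 Proof of Theorem 2

We show by induction that the learner walks at every time $t\in(t_0,T/2]$. Let $x_i$ be the next state on the ring. For $w\in W$ we have $\mathrm{ph}(t-w,i)=L-1-w>k$. So (Z1) and (10) give
$$D^t_t(s_t,\mathsf{walk}_i)=\big[c_1-b(n_{t-w_0}(\mathsf{walk}_i))\big]^+.$$
If $t\le t_1+\beta^2$, this is zero, and walking is the first action. Otherwise it is at most $c_1=h_*/2$, and walking is strictly preferred by Lemma 13. By Lemma 12, all these times are regular.

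Since $J^*=1$, no step has negative regret. There are at least $T/3$ walking steps, because $t_0=\mathcal O_k(T^{2/3})$. Hence
$$R_T\ge\frac{c_1T}3=\frac T{900(2k+1)}.\qquad∎$$

## C Regret Analysis

All arguments in this appendix are on $\mathcal E$.

### C.1 Proof of Lemma 5

We show $m_t\ge\inf V^*_\gamma$ by induction on $t$. This holds for $m_1=M$.

Suppose it holds at $t$. Then $m_t\in[0,M]$, so every $V^t_u$ lies in $\mathcal V$. Lemma 1 gives $m_t+H\ge\sup V^*_\gamma$, so $V^t_{T+1}\ge V^*_\gamma$.

If $V^t_{u+1}\ge V^*_\gamma$, then Lemma 4(i) gives
$$\Psi_t(V^t_{u+1};m_t)\ge PV^t_{u+1}\ge PV^*_\gamma.$$
Hence $Q^t_u\ge Q^*_\gamma$ and $\widetilde V^t_u\ge V^*_\gamma$. Also $V^t_u\ge\widetilde V^t_u\wedge(m_t+H)\ge V^*_\gamma$. This proves optimism for all $u$, and the threshold update gives $m_{t+1}\ge\inf V^*_\gamma$.

For the deviation bound, start from $\|V^{t+1}_{T+1}-V^t_{T+1}\|_\infty\le m_t-m_{t+1}\le\Delta_t$. Suppose $\|V^{t+1}_{u+1}-V^t_{u+1}\|_\infty\le\Delta_t$. Lemma 4(iii) and $\sigma_t\ge\eta_t$ give
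$$|Q_u^{t+1}-Q_u^t|\le(1-\tfrac12\sigma_t)\Delta_t+\sigma_t\Big(m_t-m_{t+1}+\frac{\omega_t}{\eta_t}\Big)\le\Delta_t.$$
Maximizing over actions preserves this bound. So does clipping, because the thresholds differ by at most $\Delta_t$. Induction on $u$ completes the proof. ∎

### C.2 Proof of Lemma 7

Shift $v^*$ and $q^*$ so that $0\le v^*\le H$, and put $e_t=(\rho_t-J^*)/\eta_t$. We prove by induction that
$$V_t\in\mathcal V,\qquad e_t\ge0,\qquad V_t\ge v^*-e_t.$$
This holds at $t=1$. If it holds at $t$, Lemma 4(i) gives
$$\Psi_t(V_t;0)\ge(1-\sigma_t)(Pv^*-e_t)+\sigma_tH\ge Pv^*-(1-\eta_t)e_t.$$
Since $\rho_t=J^*+\eta_te_t$, we get $Q_t\ge q^*-e_t$ and $\widetilde V_t\ge v^*-e_t$. In particular, $\nu_t\le e_t$. Therefore
$$e_{t+1}=\frac{\eta_t}{\eta_{t+1}}(e_t-\nu_t)\ge e_t-\nu_t\ge0,\qquad V_{t+1}\ge(v^*-e_t+\nu_t)\wedge H\ge v^*-e_{t+1}.$$

Finally, $\rho_t\in[0,1]$, and Lemma 4(i) gives $\Psi_t(V_t;0)\ge0$. Hence $\nu_t\le1$ and $V_{t+1}\in\mathcal V$. ∎

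### C.3 Proof of Lemma 8

Let $Z_t=[\|V_{t+1}-V_t\|_\infty-2H/\sqrt T]^+$, so that $Z_t\le H$. For $t<T$, Lemma 4(iii) with $\Delta=2H/\sqrt T+Z_t$ gives
$$\|Q_{t+1}-Q_t\|_\infty\le\eta_t\nu_t+(1-\tfrac12\eta_t)\Big(\frac{2H}{\sqrt T}+Z_t\Big)+\omega_t.$$
Also, $\|V_{t+2}-V_{t+1}\|_\infty\le\|Q_{t+1}-Q_t\|_\infty+\nu_t+\nu_{t+1}$. Therefore
$$Z_{t+1}\le(1-\tfrac12\eta_t)Z_t+\omega_t+2\nu_t+\nu_{t+1}.$$
Divide by $\eta_t$ and sum. Since $\eta_t$ decreases,
$$\frac12\sum_{t<T}Z_t\le\sum_{t<T}\frac{Z_t-Z_{t+1}}{\eta_t}+\sum_{t<T}\frac{\omega_t}{\eta_t}+3\sum_{t\le T}\frac{\nu_t}{\eta_t}.$$
We have $1/\eta_1\le2$ and $1/\eta_t-1/\eta_{t-1}\le1/4$. Summation by parts bounds the first sum on the right by $2H+\frac14\sum_{t<T}Z_t$. Hence
$$\sum_{t\le T}Z_t\le9H+4\sum_{t\le T}\frac{\omega_t}{\eta_t}+12\sum_{t\le T}\frac{\nu_t}{\eta_t}.$$
The lemma follows from (3) and $\|V_{t+1}-V_t\|_\infty\le2H/\sqrt T+Z_t$. ∎
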